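# FlatFM: Optimal Explicit Feature Maps for Kernelized Graph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized graph matching (KerGM) writes Lawler's quadratic assignment problem as an alignment of two arrays in a Hilbert space, and solves it through a convex and a concave relaxation. For large graphs, the kernel is replaced by an explicit feature map of dimension $D$. We ask how large $D$ must be for both relaxations to keep relative error at most $\varepsilon$. For graphs with $n$ nodes and every $\varepsilon\le 1/400$, we prove that the worst-case answer is $\Theta(\min\{n/\varepsilon,n^2\})$. The upper bound holds for every kernel and improves on the $O(n/\varepsilon^2)$ features given by random projection. It is attained by the flattened feature map (FlatFM), which rescales a small subspace of the Hilbert space before projecting. The lower bound holds for all feature maps, even with the Gaussian kernel, scalar attributes, and accuracy required only on doubly stochastic matrices. As a by-product, every Lindblad generator with $n\times n$ Hermitian jump operators and no Hamiltonian part has a spectral approximation with $O(n/\varepsilon)$ jump operators.

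## 1 Introduction

Matching two graphs with edge attributes is usually posed as Lawler's quadratic assignment problem (QAP), whose affinity matrix has $n^4$ entries. Zhang et al. [1] observed that when edge affinities come from a kernel, each graph becomes an $n\times n$ array of vectors in a Hilbert space. Their method, KerGM, follows a path [2] from a convex relaxation to a concave one, both built from these arrays. Its scalability comes from replacing each vector by $D$ explicit features. This turns Lawler's QAP into a sum of $D$ Koopmans-Beckmann's QAPs, with storage $O(Dn^2)$ and gradient cost $O(Dn^3)$. The values $D=20$ and $D=50$ worked well in their experiments, but no relation between $D$ and the accuracy of the relaxations was established.

In this work, we determine that relation in the worst case, up to absolute constants. We introduce *flat* arrays, in which no direction of the Hilbert space has large leverage, and show that random projection is unusually accurate for them. We then show that any two arrays become flat after rescaling $O(n/\varepsilon)$ directions. Together these facts give a feature map of dimension $O(n/\varepsilon)$. The dimension has no logarithmic factor and does not depend on the kernel, the attribute dimension, or any condition number. Finally, we prove that no feature map does better by more than a constant factor.

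**Related Work:** KerGM uses random Fourier features [3], and the earlier factorization in [4] is exact but grows with the number of edges. Spectral guarantees for Fourier features [5] concern a regularized kernel matrix. Without regularization, a spectral approximation of that matrix needs $D$ at least its rank, which can be $n(n-1)$ here. If only permutation matrices matter, it is enough to preserve distances between $O(n^2)$ vectors, so $O(\varepsilon^{-2}\log n)$ features suffice [6]. Fourier versions of this principle appear in [7, 8], but they do not control the relaxations.

For the relaxations, the best bound we know from existing results is $O(n/\varepsilon^2)$, by subspace embedding [9] (see Section 2.2). Spectral sparsification [11, 12, 13] and the compression of quantum channels [14] also have a factor $\varepsilon^{-2}$.

Treating heavy directions exactly and randomizing the rest is a known way to replace $\varepsilon^{-2}$ by $\varepsilon^{-1}$. It is used for estimating one trace in [15], and for answering one Laplacian query in [16]. We borrow this idea, but we need relative error for all arguments of a form in order $n^2$ variables. Our rescaling is a matrix analogue of the coherence-reducing reweighting of Cohen et al. [17], computed by a damped form of operator scaling [18]. The analysis uses intrinsic freeness [19] and the noncommutative Khintchine inequality [20, 21].

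**Organization:** Section 2 recalls KerGM and states the question. Section 3 introduces flat arrays. Section 4 gives the construction, and Section 5 gives the lower bound. All proofs are in the supplementary material, which follows the references.

## 2 Background

Throughout, $n\ge2$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

### 2.1 Convex and concave relaxations of Lawler's QAP

Let $\mathcal G_1,\mathcal G_2$ be undirected graphs with $n$ nodes and edge attributes $q^1_{ij},q^2_{ij}$. Let $k^E(q,q')=\langle\psi(q),\psi(q')\rangle_{\mathcal H}$ be the edge kernel. The array $\Psi^{(s)}\in\mathcal H^{n\times n}$ has entry $\psi(q^s_{ij})$ on edges and $0$ elsewhere. As in [1], $\odot$ is the product of an array and a real matrix by the row-times-column rule, and $\|\Psi\|^2_{\mathrm F_{\mathcal H}}=\sum_{i,j}\|\Psi_{ij}\|^2_{\mathcal H}$. Put
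$$E_\pm(X)=\|\Psi^{(1)}\odot X\pm X\odot\Psi^{(2)}\|^2_{\mathrm F_{\mathcal H}}.$$
With node affinity matrix $K^N$, KerGM minimizes
$$J_\alpha(X)=-\langle K^N,X\rangle+\tfrac{1-\alpha}{2}E_-(X)-\tfrac{\alpha}{2}E_+(X)$$
over the set $\mathcal D$ of doubly stochastic matrices, while $\alpha$ moves from $0$ (convex) to $1$ (concave).

### 2.2 Faithful explicit feature maps

An explicit feature map is any function $\hat\psi$ from attributes to $\mathbb R^D$. It may depend on the two graphs. Using it in place of $\psi$ gives forms $\hat E_\pm$. We call $\hat\psi$ **$\varepsilon$-faithful** if, for both signs,
$$|\hat E_\pm(X)-E_\pm(X)|\le\varepsilon E_\pm(X)\qquad\text{for all }X\in\mathcal D.\tag{1}$$
Relative error matters because good matchings are those at which $E_-$ is small. Let $D^*(n,\varepsilon)$ be the least $D$ such that an $\varepsilon$-faithful map exists for every kernel and every pair of graphs with $n$ nodes. Our question is to determine $D^*(n,\varepsilon)$.

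The entries of the two arrays span a space of dimension $m\le2n^2$, which we identify with $\mathbb R^m$. The arrays then split into slices $A_1,\dots,A_m$ and $B_1,\dots,B_m$ in $\mathbb R^{n\times n}$. Our upper bounds allow arbitrary real slices, symmetric or not. For $u\in\mathbb R^m$ we write $A_u=\sum_ku_kA_k$, and similarly for other families.

For $X,Y\in\mathbb R^{n\times n}$ and a symmetric $m\times m$ matrix $\Sigma$, define
$$R_k=A_kX-YB_k,\qquad E_\Sigma(X,Y)=\sum_{k,l}\Sigma_{kl}\langle R_k,R_l\rangle,\qquad E=E_I.\tag{2}$$
Then $E_\mp(X)=E(X,\pm X)$, and $E_\Sigma$ is linear and monotone in $\Sigma$. A matrix $F\in\mathbb R^{D\times m}$ defines a feature map: project $\psi(q)$ onto $\mathbb R^m$ and apply $F$. This replaces $E$ by $E_{F^TF}$.

Entry $(i,j)$ of the residual array $R=(R_k)_k$ lies in the span of row $i$ of $\Psi^{(1)}$ and column $j$ of $\Psi^{(2)}$. A Gaussian $F$ with $O(n/\varepsilon^2)$ rows embeds all $n^2$ of these spaces with distortion $1\pm\varepsilon$ [9]. Hence $D^*(n,\varepsilon)\lesssim n/\varepsilon^2$.

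A matrix $F$ drawn independently of the slices cannot preserve $E$ with fewer than $\Omega(\min\{m,n/\varepsilon^2\})$ rows. Indeed, if $B_k=0$ and only the first row of each $A_k$ is nonzero, then $F$ must be an oblivious embedding of an $n$-dimensional subspace, and the lower bound of [10] applies. Our construction therefore looks at the graphs.

## 3 Flat arrays in Hilbert spaces

Fix $\mu>0$ and normalize the slices by
$$S=\mu I+\sum_kA_k^TA_k,\qquad T=\mu I+\sum_kB_kB_k^T,\qquad a_k=A_kS^{-1/2},\qquad b_k=T^{-1/2}B_k.$$
We call the pair of arrays **$(\eta,\mu)$-flat** if
$$\|a_u\|_{\mathrm F}^2+\|b_u\|_{\mathrm F}^2\le\eta\|u\|^2\qquad\text{for all }u\in\mathbb R^m.$$
The parameter $\mu$ makes the inverses exist, and it will disappear from the final error bound. Write
$$E^\mu(X,Y)=E(X,Y)+\mu\big(\|X\|_{\mathrm F}^2+\|Y\|_{\mathrm F}^2\big).$$

The obstacle to a relative error bound is cancellation between $A_kX$ and $YB_k$. For flat arrays, serious cancellation is confined to $O(\eta n)$ of the $2n^2$ dimensions. This parallels the fact that an unweighted graph of large minimum degree has few small normalized Laplacian eigenvalues.

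**Proposition 1.** *For an $(\eta,\mu)$-flat pair, there is a linear space $\mathcal Z$ of arrays, with $\dim\mathcal Z\le4\eta n$, such that the following holds. For all $X,Y$ there are $x,y\in\mathbb R^{n\times n}$ and $Z\in\mathcal Z$ with*
$$A_kX-YB_k=a_kx-yb_k+Z_k\quad\text{for all }k,$$
$$\|x\|_{\mathrm F}^2+\|y\|_{\mathrm F}^2+\sum_k\|Z_k\|_{\mathrm F}^2\le2E^\mu(X,Y).$$

As a result, random projection behaves as though the problem had dimension $\eta n$.

**Theorem 1.** *Let the pair be $(\eta,\mu)$-flat with $1/n\le\eta\le1$, and let $D\ge\max\{\eta n,\log^3n\}$. Let $G\in\mathbb R^{D\times m}$ have independent standard Gaussian entries. With probability at least $0.9$,*
$$|E_{G^TG/D}(X,Y)-E(X,Y)|\le C_1\sqrt{\frac{\eta n}{D}}\;E^\mu(X,Y)\qquad\text{for all }X,Y,$$
*where $C_1$ is an absolute constant.*

## 4 The flattened feature map

Most arrays are not flat. We split the identity on $\mathbb R^m$ as $(I-W)+W$, where $I-W$ has rank $O(n/\eta)$ and the arrays rescaled by $W^{1/2}$ are flat. The first part is kept exactly. By Theorem 1, the second part costs about $\eta n/\varepsilon^2$ features. The choice $\eta=\varepsilon$ balances the two costs.

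**The FlatFM algorithm description:** Shrinking one direction changes $S$ and $T$, which can raise the leverage of other directions. We therefore iterate. For $\Sigma\succeq0$, define
$$S(\Sigma)=\mu I+\sum_{k,l}\Sigma_{kl}A_k^TA_l,\qquad T(\Sigma)=\mu I+\sum_{k,l}\Sigma_{kl}B_kB_l^T,$$
$$\Phi(\Sigma)_{kl}=\operatorname{tr}\big(A_kS(\Sigma)^{-1}A_l^T\big)+\operatorname{tr}\big(B_k^TT(\Sigma)^{-1}B_l\big).$$
We assume that some slice is nonzero, and take $\mu$ to be any positive lower bound on the least nonzero eigenvalue of the quadratic form $E$. Below, $C_2$ is a sufficiently large absolute constant.

> **Algorithm 1** (FlatFM, for $1/n\le\varepsilon<1$)
>
> 1. Set $\Sigma_0=I$.
> 2. For $t=0,1,\dots$, set $\Sigma_{t+1}=\big(I+\frac4\varepsilon\Phi(\Sigma_t)\big)^{-1}$. Stop when $S(\Sigma_{t+1})\succeq\frac12S(\Sigma_t)$ and $T(\Sigma_{t+1})\succeq\frac12T(\Sigma_t)$.
> 3. Obtain $W$ from $\Sigma_{t+1}$ by replacing each eigenvalue $s$ with $\min\{1,2s\}$.
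> 4. Factor $I-W=F_0^TF_0$, where $F_0$ has $\operatorname{rank}(I-W)$ rows.
> 5. Draw a standard Gaussian matrix $G\in\mathbb R^{D_1\times m}$, with $D_1=\lceil C_2n/\varepsilon\rceil$.
> 6. Output the matrix $F$ formed by stacking $F_0$ and $D_1^{-1/2}GW^{1/2}$.

### 4.1 Approximation analysis

The first result shows that the iteration stops and produces the required splitting. Let $\Lambda=\sum_k(\|A_k\|_{\mathrm F}^2+\|B_k\|_{\mathrm F}^2)$.

**Proposition 2.** *Step 2 stops after at most $1+2n\log_2(1+\Lambda/\mu)$ iterations. We have $0\preceq W\preceq I$ and $\operatorname{rank}(I-W)\le16n/\varepsilon$. Applying $W^{1/2}$ to every entry of the two arrays gives an $(\varepsilon,\mu)$-flat pair.*

Combining it with Theorem 1 gives the upper bound.

**Theorem 2.** *For all real $n\times n$ slices $A_k,B_k$ and every $\varepsilon\in(0,1)$, there is a matrix $F$ with $O(\min\{n/\varepsilon,n^2\})$ rows such that*
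$$(1-\varepsilon)E(X,Y)\le E_{F^TF}(X,Y)\le(1+\varepsilon)E(X,Y)\qquad\text{for all }X,Y\in\mathbb R^{n\times n}.$$
*For $\varepsilon\ge1/n$, Algorithm 1 finds such a matrix with probability at least $0.9$.*

In particular, the feature map given by $F$ is $\varepsilon$-faithful. One map serves the whole path, since for all $\alpha\in[0,1]$ and all $X$,
$$|\hat J_\alpha(X)-J_\alpha(X)|\le\tfrac\varepsilon2\big[(1-\alpha)E_-(X)+\alpha E_+(X)\big].$$

When the two arrays coincide, $E_-$ is the Dirichlet form of a quantum Markov semigroup. This gives a consequence outside graph matching.

**Corollary 1.** *Let $H_1,\dots,H_m\in\mathbb C^{n\times n}$ be Hermitian, let $\mathcal L(X)=\sum_k[H_k,[H_k,X]]$, and let $\varepsilon\in(0,1)$. There are $O(n/\varepsilon)$ real linear combinations $\hat H_l$ of the $H_k$ such that $\hat{\mathcal L}(X)=\sum_l[\hat H_l,[\hat H_l,X]]$ satisfies*
$$(1-\varepsilon)\mathcal L\preceq\hat{\mathcal L}\preceq(1+\varepsilon)\mathcal L.$$

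## 5 Optimality of the feature dimension

The hard instance is a complete bipartite graph with about $1/\varepsilon$ nodes on one side, padded with isolated nodes. The lower bound needs only the convex relaxation.

**Theorem 3.** *Let $n\ge4$, $0<\varepsilon\le1/400$, and $k^E(q,q')=\exp(-\gamma(q-q')^2)$ with $\gamma>0$. There is a graph $\mathcal G_1=\mathcal G_2$ with $n$ nodes and scalar edge attributes for which the following holds. If $\hat\psi:\mathbb R\to\mathbb R^D$ satisfies $|\hat E_-(X)-E_-(X)|\le\varepsilon E_-(X)$ for all $X\in\mathcal D$, then $D\gtrsim\min\{n/\varepsilon,n^2\}$.*

Theorems 2 and 3 together answer the question of Section 2.2.

**Corollary 2.** *For $n\ge4$ and $0<\varepsilon\le1/400$,*
$$D^*(n,\varepsilon)=\Theta\big(\min\{n/\varepsilon,\;n^2\}\big).$$

At a fixed small accuracy, $O(\log n)$ features preserve $E_\pm$ on permutations, whereas their convex hull can require $\Omega(n)$. With the optimal dimension, the arrays occupy $O(n^3/\varepsilon)$ space, compared with $n^4$ for the affinity matrix. The gradient bound $O(Dn^3)$, however, is then no better than the $O(n^4)$ bound for the exact kernel.

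## 6 Conclusion

We showed that $\Theta(\min\{n/\varepsilon,n^2\})$ explicit features are necessary and sufficient to preserve the relaxations of kernelized graph matching in the worst case. The lower bound concerns the objective functions, so it is compatible with good matching accuracy at small $D$ on particular data. The upper bound concerns the size of the representation. Algorithm 1 works with $m\times m$ matrices, and we do not claim that it is a fast preprocessing step. Whether $O(n/\varepsilon)$ faithful features can be found with $o(n^4)$ kernel evaluations remains open.

---

# Supplementary material

## A Tools

Let $g_1,\dots,g_D$ be the rows of a standard Gaussian matrix $G\in\mathbb R^{D\times m}$, viewed as column vectors. Let $g'_1,\dots,g'_D$ be independent copies, and put $\Delta=G^TG/D-I$. Besides Gaussian concentration and standard net bounds [23], we use five known facts.

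**(F1) Quadratic forms.** Let $z\mapsto\rho(z)$ be a homogeneous quadratic map from a Euclidean space of dimension at most $d$, where $d\ge1$, to positive semidefinite $m\times m$ matrices. Suppose that $\|\rho(z)\|\le\beta$ and $\operatorname{tr}\rho(z)\le\tau$ for unit $z$. Then
$$\mathbb E\sup_{\|z\|\le1}|\langle\Delta,\rho(z)\rangle|\lesssim\sqrt{\beta\tau d/D}+\beta d/D.$$
Indeed, $\|\rho(z)\|_{\mathrm F}^2\le\beta\tau$. By [22, Lemma 1], for fixed unit $z$ the quantity exceeds $2\sqrt{\beta\tau t/D}+2\beta t/D$ with probability at most $2e^{-t}$. The supremum is at most twice the maximum over a $\frac14$-net of the sphere, of size at most $9^d$. A union bound and integration give the claim.

**(F2) Decoupling.** For every seminorm $N$ on $m\times m$ matrices,
$$\mathbb E\,N(\Delta)\le\frac2D\,\mathbb E\,N\Big(\sum_lg_lg_l'^T\Big).$$
To see this, use Jensen's inequality to replace $I$ by $D^{-1}\sum_lg'_lg_l'^T$. Then write $gg^T-g'g'^T=hh'^T+h'h^T$, where $h,h'=(g\pm g')/\sqrt2$ are independent standard Gaussian vectors.

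**(F3) Chevet's inequality** [23]. For $\Gamma\succeq0$,
$$\mathbb E\|G\Gamma^{1/2}\|\lesssim\sqrt{D\|\Gamma\|}+\sqrt{\operatorname{tr}\Gamma}.$$

**(F4) Intrinsic freeness** [19]. Let $M=\sum_i\xi_iM_i$, where the $M_i$ are real $d\times d$ matrices and the $\xi_i$ are independent standard Gaussians. Put
$$\sigma^2=\max\Big\{\Big\|\sum_iM_iM_i^T\Big\|,\Big\|\sum_iM_i^TM_i\Big\|\Big\},\qquad v^2=\big\|(\langle M_i,M_j\rangle)_{i,j}\big\|.$$
Then $\mathbb E\|M\|\lesssim\sigma+v\log^{3/2}(2d)$. Here $v^2$ equals the norm of the covariance matrix of the entries of $M$. The nonsymmetric statement follows from the symmetric one by dilation.

**(F5) Noncommutative Khintchine inequality, dual form** [20, 21]. Let $M_1,\dots,M_s$ be square matrices with $\sum_iM_i^*M_i\preceq rI$ and $\sum_iM_iM_i^*\preceq rI$. There is a matrix-valued function $M(\omega)$ of uniform signs $\omega\in\{\pm1\}^s$ such that $\mathbb E[\omega_iM(\omega)]=M_i$ for all $i$, and $\|M(\omega)\|\le\sqrt{3r}$ for all $\omega$. If the $M_i$ are real, we may replace $M(\omega)$ by its real part.

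## B Proof of Proposition 1

Let $\Gamma_a=(\langle a_k,a_l\rangle)_{k,l}$ and $\Gamma_b=(\langle b_k,b_l\rangle)_{k,l}$. The normalization and flatness give
$$\sum_ka_k^Ta_k\preceq I,\qquad\sum_kb_kb_k^T\preceq I,\qquad\Gamma_a,\Gamma_b\preceq\eta I,\qquad\operatorname{tr}\Gamma_a,\operatorname{tr}\Gamma_b\le n.\tag{3}$$

Use the coordinates $\xi=(\xi_1,\xi_2)=(S^{1/2}X,\,YT^{1/2})$. The residual is the linear function $R(\xi)=(a_k\xi_1-\xi_2b_k)_k$. Expanding the squares gives
$$E^\mu=\|\xi_1\|_{\mathrm F}^2+\|\xi_2\|_{\mathrm F}^2-2\langle\xi_1,\mathcal K\xi_2\rangle,\qquad\text{where }\ \mathcal Ky=\sum_ka_k^Tyb_k.$$
The eigenvalues of this form are $1\pm s_i$, where the $s_i$ are the singular values of $\mathcal K$. By (3),
$$\sum_is_i^2=\sum_{k,l}\langle a_k,a_l\rangle\langle b_k,b_l\rangle=\operatorname{tr}(\Gamma_a\Gamma_b)\le\eta n.$$
Hence the span $\mathcal V$ of the eigenvectors with eigenvalue below $\frac12$ has dimension at most $4\eta n$. Put $\mathcal Z=R(\mathcal V)$.

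Write $\xi=(x,y)+\zeta$ with $(x,y)\perp\mathcal V$ and $\zeta\in\mathcal V$, and set $Z=R(\zeta)$. This gives the required decomposition of $R(\xi)$. The two parts are also orthogonal for the form $E^\mu$. Its value on the first is at least $\frac12(\|x\|_{\mathrm F}^2+\|y\|_{\mathrm F}^2)$. Its value on the second is at least $\sum_k\|Z_k\|_{\mathrm F}^2$, because $E^\mu\ge E$. The norm bound follows. ∎

## C Proof of Theorem 1

Put $\kappa=\eta n$, so that $1\le\kappa\le D$. Define three linear maps into the space of arrays:
$$L_1x=(a_kx)_k,\qquad L_2y=(yb_k)_k,\qquad L_3Z=Z\quad(Z\in\mathcal Z).$$
Let $m\times m$ matrices act on the slice index of an array, and put $e_{ij}=\|L_i^T\Delta L_j\|=e_{ji}$. Since $E_{G^TG/D}-E=\langle R,\Delta R\rangle$, Proposition 1 and the Cauchy–Schwarz inequality give
$$|E_{G^TG/D}-E|\le6\max_{i,j}e_{ij}\cdot E^\mu.$$
By Markov's inequality, it suffices to prove $\mathbb Ee_{ij}\lesssim\sqrt{\kappa/D}$ for all $i,j$. Transposing all slices exchanges the roles of $L_1$ and $L_2$, so we need only treat $e_{11}$, $e_{33}$, $e_{13}$ and $e_{12}$.

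**Step 1: the diagonal blocks.** The operator $L_1^T\Delta L_1$ is left multiplication by the symmetric $n\times n$ matrix $\sum_{k,l}\Delta_{kl}a_k^Ta_l$. For unit $z\in\mathbb R^n$, the matrix $\rho(z)=(\langle a_kz,a_lz\rangle)_{k,l}$ satisfies $\rho(z)\preceq\Gamma_a$ and $\operatorname{tr}\rho(z)\le1$. So (F1) applies with $(d,\beta,\tau)=(n,\eta,1)$.

For $e_{33}$, apply (F1) to $\rho(Z)=(\langle Z_k,Z_l\rangle)_{k,l}$ with $(d,\beta,\tau)=(4\kappa,1,1)$. We obtain
$$\mathbb Ee_{11}+\mathbb Ee_{33}\lesssim\sqrt{\kappa/D}.$$

**Step 2: the projected slices.** For unit $z\in\mathbb R^n$, the matrix $\rho'(z)=(\langle a_k^Tz,a_l^Tz\rangle)_{k,l}$ has rank at most $n$, and $\rho'(z)\preceq\Gamma_a\preceq\eta I$. Its trace is therefore at most $\kappa$. The same argument applies to the $b_k$, so
$$\sum_ka_ka_k^T\preceq\kappa I,\qquad\sum_kb_k^Tb_k\preceq\kappa I.\tag{4}$$

Write $\hat a_l=a_{g_l}$, and put
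$$\lambda_1=\Big\|\sum_l\hat a_l^T\hat a_l\Big\|,\qquad\lambda_2=\Big\|\sum_l\hat a_l\hat a_l^T\Big\|,\qquad\lambda_3=\big\|(\langle\hat a_l,\hat a_{l'}\rangle)_{l,l'}\big\|=\|G\Gamma_a^{1/2}\|^2.$$
We have $\lambda_1\le D(1+e_{11})$. For $\lambda_2$, use (4) and apply (F1) to $\rho'$ with $(d,\beta,\tau)=(n,\eta,\kappa)$. For $\lambda_3$, use (F3). The results are
$$\mathbb E\lambda_1\lesssim D,\qquad\mathbb E\lambda_2\lesssim D\kappa,\qquad\mathbb E\sqrt{\lambda_3}\lesssim\sqrt{\eta D}+\sqrt n.\tag{5}$$

**Step 3: the block $e_{13}$.** By (F2), $\mathbb Ee_{13}$ is at most $2/D$ times the expected norm of the map
$$\mathcal Z\ni Z\mapsto\sum_l\hat a_l^TZ_{g'_l}.$$
Condition on $G$ and fix a unit $Z$. The Frobenius norm of its image has second moment
$$\sum_{l,k}\|\hat a_l^TZ_k\|_{\mathrm F}^2\le\lambda_2.$$
This norm is a $\sqrt{\lambda_1}$-Lipschitz function of $(g'_l)_l$. Indeed, the block row $(\hat a_1^T,\dots,\hat a_D^T)$ has norm $\sqrt{\lambda_1}$, and $\|Z_u\|_{\mathrm F}\le\|u\|$.

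Apply Gaussian concentration on a $\frac12$-net of the unit sphere of $\mathcal Z$, of size at most $5^{4\kappa}$. The conditional expected norm of the map is then $\lesssim\sqrt{\lambda_2}+\sqrt{\kappa\lambda_1}$. By (5), $\mathbb Ee_{13}\lesssim\sqrt{\kappa/D}$.

**Step 4: the block $e_{12}$.** By (F2), $\mathbb Ee_{12}\le\frac2D\mathbb E\|M\|$, where $M$ is the matrix of the map $y\mapsto\sum_l\hat a_l^Tyb_{g'_l}$:
$$M=\sum_{l,k}g'_{lk}\;\hat a_l^T\otimes b_k^T.$$
Condition on $G$ and apply (F4). The two variance matrices are
$$\Big(\sum_l\hat a_l^T\hat a_l\Big)\otimes\Big(\sum_kb_k^Tb_k\Big)\qquad\text{and}\qquad\Big(\sum_l\hat a_l\hat a_l^T\Big)\otimes\Big(\sum_kb_kb_k^T\Big).$$
By (3) and (4), $\sigma^2\le\max\{\kappa\lambda_1,\lambda_2\}$. The Gram matrix of the coefficients is a Kronecker product of two Gram matrices, so $v^2\le\eta\lambda_3$. By (5),
$$\mathbb E\|M\|\lesssim\sqrt{D\kappa}+\big(\eta\sqrt D+\sqrt\kappa\big)\log^{3/2}n\lesssim\sqrt{D\kappa}.$$
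The last step uses $\eta^2\log^3n\lesssim\eta n=\kappa$ and $\log^3n\le D$. Thus $\mathbb Ee_{12}\lesssim\sqrt{\kappa/D}$. ∎

## D Proof of Proposition 2

The maps $S(\cdot)$ and $T(\cdot)$ preserve the semidefinite order. Moreover,
$$u^T\Phi(\Sigma)u=\|A_uS(\Sigma)^{-1/2}\|_{\mathrm F}^2+\|T(\Sigma)^{-1/2}B_u\|_{\mathrm F}^2.\tag{6}$$
So $\Phi(\Sigma)\succeq0$, and $\Phi$ reverses the order. We also have
$$\operatorname{tr}(\Sigma\Phi(\Sigma))=\operatorname{tr}\big(I-\mu S(\Sigma)^{-1}\big)+\operatorname{tr}\big(I-\mu T(\Sigma)^{-1}\big)\le2n.\tag{7}$$
The update in Step 2 preserves the order, and $\Sigma_1\preceq I=\Sigma_0$. By induction, $0\prec\Sigma_{t+1}\preceq\Sigma_t$ for all $t$.

**Termination.** The product $\det S(\Sigma_t)\det T(\Sigma_t)$ lies between $\mu^{2n}$ and $(\mu+\Lambda)^{2n}$. Both matrices decrease with $t$. If the stopping test fails, one of them has a relative eigenvalue below $\frac12$, so the product is at least halved. This happens at most $2n\log_2(1+\Lambda/\mu)$ times.

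**Rank.** Let $t$ be the last iteration. The update gives
$$I-\Sigma_{t+1}=\tfrac4\varepsilon\,\Sigma_{t+1}^{1/2}\Phi(\Sigma_t)\Sigma_{t+1}^{1/2}.\tag{8}$$
By $\Sigma_{t+1}\preceq\Sigma_t$ and (7), this positive semidefinite matrix has trace at most $8n/\varepsilon$. So at most $16n/\varepsilon$ eigenvalues of $\Sigma_{t+1}$ are below $\frac12$. Their number is $\operatorname{rank}(I-W)$.

**Flatness.** By construction, $W\preceq I$ and $\Sigma_{t+1}\preceq W\preceq2\Sigma_{t+1}$. Order reversal and the stopping test give $\Phi(W)\preceq\Phi(\Sigma_{t+1})\preceq2\Phi(\Sigma_t)$. Therefore
$$\|W^{1/2}\Phi(W)W^{1/2}\|\le2\|\Phi(\Sigma_t)^{1/2}W\Phi(\Sigma_t)^{1/2}\|\le4\|\Sigma_{t+1}^{1/2}\Phi(\Sigma_t)\Sigma_{t+1}^{1/2}\|\le\varepsilon,$$
where the last step uses (8).

The rescaled arrays have normalizing matrices $S(W)$ and $T(W)$. Their slices in direction $u$ are $A_{W^{1/2}u}$ and $B_{W^{1/2}u}$. By (6), the last display says exactly that they are $(\varepsilon,\mu)$-flat. ∎

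## E Proofs of Theorem 2 and Corollary 1

If $\varepsilon<1/n$, take the rows of $F$ to be an orthonormal basis of the span of the array entries. This is exact and uses at most $2n^2$ rows. The case in which all slices vanish is trivial.

Otherwise, run Algorithm 1. By Proposition 2, $F$ has at most $16n/\varepsilon+D_1\lesssim n/\varepsilon$ rows. Moreover,
$$F^TF-I=W^{1/2}\big(G^TG/D_1-I\big)W^{1/2}.$$
Apply Theorem 1 to the rescaled arrays with $\eta=\varepsilon$. Their form is $E_W\le E$. For $C_2$ large enough, we have $D_1\ge\max\{\varepsilon n,\log^3n\}$ and $C_1\sqrt{\varepsilon n/D_1}\le\varepsilon/2$. So with probability at least $0.9$, for all $X,Y$,
$$|E_{F^TF}(X,Y)-E(X,Y)|\le\tfrac\varepsilon2\Big(E(X,Y)+\mu\big(\|X\|_{\mathrm F}^2+\|Y\|_{\mathrm F}^2\big)\Big).$$
Both $E$ and $E_{F^TF}$ depend on $(X,Y)$ only through the residual $R$. We may therefore replace $(X,Y)$ by its projection onto the orthogonal complement of the kernel of $E$. There, $\mu(\|X\|_{\mathrm F}^2+\|Y\|_{\mathrm F}^2)\le E(X,Y)$ by the choice of $\mu$. This proves Theorem 2. ∎

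For Corollary 1, note that $\langle X,\mathcal LX\rangle=\sum_k\|H_kX-XH_k\|_{\mathrm F}^2$. The standard real representation $\mathbb C^{n\times n}\to\mathbb R^{2n\times2n}$ is real-linear, preserves products, and doubles squared Frobenius norms. Apply Theorem 2 with $A_k=B_k$ equal to the image of $H_k$ and with $Y=X$. Then take $\hat H_l=\sum_kF_{lk}H_k$. ∎

## F Proof of Theorem 3

**The instance.** Put
$$h=\lfloor n/2\rfloor,\qquad r=\min\{\lfloor1/(400\varepsilon)\rfloor,\lfloor h/2\rfloor\},\qquad p=h-r,$$
so that $1\le r\le p$. The graph is the complete bipartite graph $K_{r,p}$ together with $n-h$ isolated nodes. If $n$ is odd, every test matrix below matches one isolated node to itself, and we omit that node.

Give the $rp$ edges distinct attributes, so far apart that their kernel matrix $\Gamma$ satisfies $\|\Gamma-I\|\le\varepsilon$. Let $\hat\Gamma$ be the Gram matrix of their images under $\hat\psi$. It has rank at most $D$.

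In this proof, use (2) with one slice per edge, where $A_k=B_k$ is the adjacency matrix of edge $k$ alone. Abbreviate $E_\Sigma(X,X)$ to $E_\Sigma(X)$. Then $E_-=E_\Gamma$ and $\hat E_-=E_{\hat\Gamma}$. The hypothesis gives
$$|E_{\hat\Gamma}(X)-E_I(X)|\le\varepsilon E_\Gamma(X)+\varepsilon E_I(X)\le3\varepsilon E_I(X)\qquad\text{for }X\in\mathcal D.\tag{9}$$

**Test matrices.** Call $(U,V)\in\mathbb R^{r\times r}\times\mathbb R^{p\times p}$ *admissible* if every row and column of $U$ and $V$ has $\ell_1$ norm at most $1$, and
$$\|U\|_{\mathrm F}^2\le r/p,\qquad\|V\|_{\mathrm F}^2\le1.$$
For a nonnegative admissible pair, put $Z=\operatorname{diag}(U,V)$, $s=\mathbf 1-Z\mathbf 1$ and $t=\mathbf 1-Z^T\mathbf 1$. Both $s$ and $t$ lie in $[0,1]^h$. With the isolated nodes listed last, the matrix
$$X(U,V)=\begin{pmatrix}Z&s\mathbf 1^T/h\\ \mathbf 1t^T/h&(\mathbf 1^TZ\mathbf 1)\,\mathbf 1\mathbf 1^T/h^2\end{pmatrix}$$
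is doubly stochastic.

Any linear combination of the slices has the form
$$A=\operatorname{diag}(H,0),\qquad H=\begin{pmatrix}0&N\\N^T&0\end{pmatrix},\qquad N\in\mathbb R^{r\times p}.$$
For $X=X(U,V)$, we have
$$\|AX-XA\|_{\mathrm F}^2=\|NV-UN\|_{\mathrm F}^2+\|N^TU-VN^T\|_{\mathrm F}^2+\frac{\|Hs\|^2+\|Ht\|^2}{h}.\tag{10}$$
Since $H$ is bipartite, the last term is a function of $U$ plus a function of $V$. The only term of (10) involving both is
$$-4\sum_{i,i',j,j'}U_{ii'}V_{jj'}N_{ij}N_{i'j'}.$$
Summing over a rank-one decomposition of any $\Sigma\succeq0$, we get
$$E_\Sigma(X(U,V))-E_\Sigma(X(U,0))-E_\Sigma(X(0,V))+E_\Sigma(X(0,0))=-4\langle\Sigma,U\otimes V\rangle.\tag{11}$$

For $\Sigma=I$, the matrix $N$ runs over the $rp$ matrix units. The mixed term then sums to $-4\operatorname{tr}U\operatorname{tr}V\le0$, so (10) gives
$$E_I(X(U,V))\le2p\|U\|_{\mathrm F}^2+2r\|V\|_{\mathrm F}^2+4rp/h\le8r.$$
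Applying (9) at the four points in (11) yields $|\langle\hat\Gamma-I,U\otimes V\rangle|\le24\varepsilon r$.

For a signed admissible pair, split $U$ and $V$ into their entrywise positive and negative parts. The four resulting pairs are admissible, so
$$|\langle\hat\Gamma-I,U\otimes V\rangle|\le96\varepsilon r\qquad\text{for every admissible }(U,V).\tag{12}$$

**Rank.** Let $\Pi$ be the orthogonal projection onto $\ker\hat\Gamma$, written as an $r\times r$ array of $p\times p$ blocks $\Pi_{ii'}$. Since $\Pi^2=\Pi=\Pi^T$,
$$\sum_{i,i'}\Pi_{ii'}^T\Pi_{ii'}=\sum_{i,i'}\Pi_{ii'}\Pi_{ii'}^T=\sum_i\Pi_{ii}\preceq rI.$$
By (F5), $\Pi=\mathbb E[\omega\otimes M(\omega)]$, where $\omega$ is a uniform $r\times r$ sign matrix and $\|M(\omega)\|\le\sqrt{3r}$.

For every $\omega$, the pair $U=\omega/\sqrt{rp}$, $V=M(\omega)/\sqrt{3rp}$ is admissible. Indeed, $\|U\|_{\mathrm F}^2=r/p$, and the rows and columns of $U$ have $\ell_1$ norm $\sqrt{r/p}\le1$. Also $\|V\|\le p^{-1/2}$, which bounds both $\|V\|_{\mathrm F}$ and the $\ell_1$ norms of its rows and columns by $1$.

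Since $\omega\otimes M(\omega)=\sqrt3\,rp\,(U\otimes V)$, inequality (12) gives
$$rp-D\le\operatorname{tr}\Pi=|\langle\hat\Gamma-I,\Pi\rangle|\le96\sqrt3\,\varepsilon r\cdot rp\le\tfrac12rp,$$
where we used $\varepsilon r\le1/400$. Hence $D\ge rp/2\gtrsim\min\{n/\varepsilon,n^2\}$. ∎
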